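# The value of external micro-randomized trials under finite-state carryover

Claude

*Autonomous unpublished manuscript*

**Summary.** Causal excursion effects depend on the randomization probabilities that define them, so two micro-randomized trials (MRTs) of one intervention generally estimate different quantities. We determine how much such trials can contribute to one another. We assume that mean effects are those of a common hidden Markov chain with $m$ states, and that each trial has $T\ge 2m-1$ decision points. Randomization probabilities are known, time-invariant and bounded away from zero and one. Outcomes have bounded fourth moments and arbitrary serial dependence.

For any collection of unstratified trials, the minimax risk equals the variance of a ridge-stabilized polynomial meta-regression of degree $2m-2$ on the randomization probability, up to constants depending only on $m$ and the positivity bound. In this regression each probability is blurred on the scale $\ell^{-1/2}$, where $\ell$ is the smaller of $T$ and a known bound on the mixing time. With $J$ equally large external trials whose probabilities are separated from each other and from the internal one, an internal participant is worth of the order of $\ell^{\lfloor(2m-2)/J\rfloor}$ external participants. Exactly $2m-1$ such trials are therefore needed to remove the dependence on $\ell$. The upper bound also holds under stratified randomization, where it is sharp for two trials.

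## 1. Introduction

In an MRT, each participant is randomized many times, typically between receiving and not receiving a prompt. The usual estimand is the causal excursion effect, and the usual analysis is weighted and centered least squares (WCLS; Boruvka et al., 2018). Because MRTs are small, investigators would like to use earlier trials of the same intervention. Huch et al. (2024) developed five methods for doing so. All five require the effects in the internal and external trials to agree conditionally on measured moderators $S_t$. The authors identify this requirement, and the comparison of different study designs, as problems for further work.

One difference between designs is especially troublesome. An excursion effect averages over past treatments, so it changes with the randomization probabilities (Guo et al., 2021; Cheng et al., 2026). If prompts alter an unmeasured state such as engagement, two trials can have different $S_t$-moderated effects even when they recruit from the same population. Putting the whole treatment history into $S_t$ can restore agreement. The existing methods then need either known features of that history or a density ratio whose variance grows exponentially in $t$.

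We ask what an external trial is worth in this situation when the unmeasured state takes $m$ values. The state need not be identifiable, and no proxy for it need be measured. For time-invariant randomization satisfying positivity, Theorem 1 bounds the minimax risk by one precision-weighting formula. The bound is sharp, up to constants, for any collection of unstratified trials and for any two stratified trials. The constants do not depend on the number of trials, their sizes, their length or the locations of their randomization probabilities.

The formula shows that the variety of the external designs can matter more than their size. Take $m=2$, no mixing assumption and well-separated probabilities. Then $n_0$ external participants are worth of the order of $n_0/T^2$ internal participants if they share one randomization probability. They are worth $n_0/T$ if divided equally between two probabilities, and $n_0$ if divided among three.

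The closest earlier work is Hu and Wager (2023), who study off-policy evaluation with a hidden state and one behavior policy. They obtain minimax rates slower than the parametric rate, and ask what changes when the number of hidden states is bounded. Other guarantees with hidden states assume that the observations reveal the state (Zhang and Jiang, 2025), or that its hidden part never changes (Kwon et al., 2024). Kallus et al. (2021) combine several logging policies optimally in the absence of carryover. Data fusion theory treats shared conditional laws of observed variables (Li and Luedtke, 2023), and Xu et al. (2026) use proxies for unmeasured modifiers. To our knowledge, none of this work determines how the risk depends on a collection of designs under hidden carryover.

Section 2 gives the model and Section 3 the main result. Sections 4 and 5 describe the estimator and the lower bound, and Section 6 discusses limitations. All proofs are in the Appendix.

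## 2. Preliminaries

We first define the estimand, then the assumptions that link the trials.

### 2.1 Problem setup

Each participant contributes $(X_t,A_t,Y_{t+1})$ for $t\in[T]=\{1,\dots,T\}$. Here $A_t$ is a binary treatment, $Y_{t+1}$ is the proximal outcome, and $X_t\in[K]$ is the stratum used for randomization. Past treatment may affect the stratum. The potential values are $X_t(\bar a_{t-1})$ and $Y_{t+1}(\bar a_t)$, where an overbar denotes a history.

A *protocol* is a vector $u\in[0,1]^K$. It treats with probability $u_{X_t}$, conditionally on past treatments and all potential values. When $K=1$ the trial is *unstratified* and $u$ is a single probability. The marginal excursion effect under $u$, and its time average, are

$$
\beta_t(u)=\mathbb E_u\{Y_{t+1}(\bar A_{t-1},1)-Y_{t+1}(\bar A_{t-1},0)\},\qquad \bar\beta(u)=\frac1T\sum_{t=1}^T\beta_t(u).
$$

We index the participants of all trials together by $i\in[n]$. The target is the effect under the internal protocol $q$.

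**Assumption 1.** (*Known Randomization*) Participants are independent, and their observed values are the potential values under the treatments received. Participant $i$ follows a known protocol $p_i$. For some $\epsilon>0$, all of $p_1,\dots,p_n,q$ lie in $[\epsilon,1-\epsilon]^K$.

**Assumption 2.** (*Moments*) $\mathbb E Y_{i,t+1}^4\le1$ for all $i$ and $t$.

Internal participants are those with $p_i=q$. There may be none, as when the internal trial is still being planned.

### 2.2 Extension to multiple protocols

Fix a known integer $m\ge2$ and put $d=2m-2$.

**Assumption 3.** (*Shared Finite-State Effects*) There are a probability vector $\nu$ on $[m]$, a vector $\delta\in[-1,1]^m$, and an affine map $u\mapsto P_u$ from $[0,1]^K$ to the $m\times m$ stochastic matrices such that, for every participant, protocol and $t\in[T]$,

$$
\beta_t(u)=\nu^\intercal P_u^{\,t-1}\delta. \tag{1}
$$

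To see how (1) arises, suppose an unobserved state $Z_t\in[m]$ has initial law $\nu$. Suppose that, given the past, $Z_t$ determines the law of $X_t$ and the mean effect $\delta_{Z_t}$, while $(Z_t,X_t,A_t)$ determines the law of $Z_{t+1}$. Then (1) holds with

$$
P_u(z,z')=\sum_x\Pr(x\mid z)\{u_x\Pr(z'\mid z,x,1)+(1-u_x)\Pr(z'\mid z,x,0)\}.
$$

As in WCLS, only mean effects are modeled. Baseline outcomes, variances and serial dependence may differ freely between trials.

Two states already cover familiar forms of carryover. One is habituation, in which each prompt multiplies the effect by an unknown factor in $[0,1]$. Another is an effect linear in the discounted dose $(1-\lambda)\sum_{s<t}\lambda^{t-1-s}A_s$, as in Liao et al. (2020), but with $\lambda$ unknown. In the second example with unit slope, trials with probabilities $p$ and $q$ have effects that differ by $(p-q)(\lambda^k-\lambda^{t-1})$ even after conditioning on the last $k$ treatments.

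**Assumption 4.** (*Memory*) For a known $\tau\in\{1,2,\dots,\infty\}$ and every $u$, any two rows of $P_u^\tau$ are within total variation distance $1/2$. The choice $\tau=\infty$ imposes no restriction.

We call $\ell=\min(T,\tau)$ the *memory*.

### 2.3 Minimax risk

Taking suprema over all laws that satisfy Assumptions 1–4, define

$$
\mathcal R=\inf_{\hat\beta_1,\dots,\hat\beta_T}\sup\ \frac1T\sum_{t=1}^T\mathbb E\{\hat\beta_t-\beta_t(q)\}^2,\qquad
\bar{\mathcal R}=\inf_{\hat\beta}\sup\ \mathbb E\{\hat\beta-\bar\beta(q)\}^2 .
$$

Jensen's inequality gives $\bar{\mathcal R}\le\mathcal R$. Throughout, $c$ and $C$ are positive constants that depend only on $(m,K,\epsilon)$ and may change between lines. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3. The value of external trials

This section states the main result and evaluates it for two kinds of design.

### 3.1 A precision-weighting formula

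Put $h=\epsilon/(2\sqrt\ell)$ and define the cubes

$$
Q_0=[\epsilon/2,\,1-\epsilon/2]^K,\qquad Q_i=p_i+[-h,h]^K\subset Q_0\quad(i\in[n]).
$$

Let $\mu_i$ be the uniform probability measure on $Q_i$, and let $v(u)$ list the monomials in $u$ of degree at most $d$. Define

$$
\Lambda_i=\int v\,v^\intercal\,d\mu_i,\qquad V=v(q)^\intercal\Big(\sum_{i=0}^n\Lambda_i\Big)^{-1}v(q). \tag{2}
$$

Thus $V$ is the variance of the fitted value at $q$ in a polynomial regression to which participant $i$ contributes precision $\Lambda_i$. The fixed ridge term $\Lambda_0$ acts as a prior precision and reflects the bound on $\delta$. Such variances are classical in extrapolation design (Hoel and Levine, 1964).

**Theorem 1.** *Suppose Assumptions 1–4 hold and $T\ge2m-1$. Then $\mathcal R\le CV$. If $p_1,\dots,p_n,q$ lie on a line, then*

$$
\bar{\mathcal R}\asymp\mathcal R\asymp V.
$$

*The condition holds for any collection of unstratified trials, and for one internal and one external trial with any number of strata.*

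The theorem is nonasymptotic, and every participant may have a different protocol. It follows from Theorems 2 and 3 below.

### 3.2 One external trial

**Corollary 1.** *In the setting of Theorem 1, suppose $n_1$ participants follow $q$ and $n_0$ follow $p$. Put $\Delta=\|p-q\|_2$ and*

$$
n^*=n_1+\frac{n_0}{(1+\ell\Delta^2)^{2m-2}}.
$$

*Then $\mathcal R\le C/(1+n^*)$. Moreover, $\bar{\mathcal R}\asymp\mathcal R\asymp1/(1+n^*)$ if either $\Delta\le\ell^{-1/2}$ or $1+n^*\ge(\epsilon/\Delta)^{4m-4}$. The last condition is automatic when $\Delta\ge\epsilon$.*

Protocols within $\ell^{-1/2}$ of each other can therefore be pooled at a constant cost. For separated protocols, the external trial improves the order of the risk only when $n_0$ is large relative to $n_1\ell^{2m-2}$.

### 3.3 Several external trials

**Corollary 2.** *In the setting of Theorem 1, let $K=1$. Suppose there are $n_1$ internal participants and $J$ external trials of $n_0$ participants each. Suppose the external probabilities are at least $\epsilon$ apart from each other and, if $J\le2m-2$, from $q$. Then*

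$$
\bar{\mathcal R}\asymp\mathcal R\asymp\Big(1+n_1+\frac{n_0}{\ell^{\lfloor(2m-2)/J\rfloor}}\Big)^{-1}.
$$

| | $J=1$ | $J=2$ | $J=3$ | $J=4$ | $J=5$ | $J=6$ | $J=7$ |
|---|---|---|---|---|---|---|---|
| $m=2$ | $\ell^2$ | $\ell$ | 1 | 1 | 1 | 1 | 1 |
| $m=3$ | $\ell^4$ | $\ell^2$ | $\ell$ | $\ell$ | 1 | 1 | 1 |
| $m=4$ | $\ell^6$ | $\ell^3$ | $\ell^2$ | $\ell$ | $\ell$ | $\ell$ | 1 |

**Table 1.** Order of the number of external participants that replace one internal participant, under the conditions of Corollary 2.

The $J$ trials may be arms of a single study. A study that divides its participants among $2m-1$ separated probabilities is, up to a constant factor, as informative about every $q\in[\epsilon,1-\epsilon]$ as a study of equal size run at $q$. This holds for all $T\ge 2m-1$ without any mixing assumption, and it fails with fewer arms.

## 4. Tilted meta-regression

Our estimator uses exponential tilting, precision weighting and projection, three devices that also appear in Huch et al. (2024). Here the tilt is applied to the protocol.

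### 4.1 The estimator

Let $\theta=(\nu,P,\delta)$ range over the compact set $\Theta$ defined by Assumptions 3 and 4. Write $\beta_t(u;\theta)$ for the right side of (1), for all $t\ge1$. Put

$$
H=\min\{\tau,\lfloor T/(d+1)\rfloor\},\qquad L=(d+1)H,\qquad \mu=\sum_{i=1}^n\mu_i .
$$

Let $\{\phi_k\}$ be a real orthonormal basis, in $L^2(\mu)$, of the polynomials of degree at most $2d$. There are three steps.

1. *Tilt.* For $t\le L$ and $u\in Q_i$, form
$$
\tilde Y_{it}=\frac{(2A_{it}-1)Y_{i,t+1}}{p_i(A_{it}\mid X_{it})},\qquad W_{it}(u)=\prod_{s<t}\frac{u(A_{is}\mid X_{is})}{p_i(A_{is}\mid X_{is})},
$$
where $u(1\mid x)=u_x=1-u(0\mid x)$.

2. *Pool.* Compute $\hat c_{kt}=\sum_{i=1}^n\tilde Y_{it}\int\phi_k W_{it}\,d\mu_i$.

3. *Project.* Let $\hat\theta$ be a measurable minimizer over $\Theta$ of
$$
S(\theta)=\frac1L\sum_{t=1}^L\sum_k\Big\{\hat c_{kt}-\int\phi_k(u)\beta_t(u;\theta)\,d\mu(u)\Big\}^2,
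$$
and report $\hat\beta_t=\beta_t(q;\hat\theta)$.

Each participant is reweighted only to protocols within $h$ of their own, which keeps the moments of the weights bounded. The model covers the remaining distance to $q$. Weighting a limited stretch of history follows Hu and Wager (2023), and projecting noisy moments onto a model resembles the method of Wu and Yang (2020) for mixtures.

### 4.2 Guarantees

Put $B=\epsilon^{-2}e^{3(d+1)/2}\binom{2d+K}{K}$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $T\ge2m-1$. Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\{\hat\beta_t-\beta_t(q)\}^2\le CV.
$$

*The smallest interval containing $\{\bar\beta(q;\theta):\theta\in\Theta,\ S(\theta)\le20B\}$ covers $\bar\beta(q)$ with probability at least $0.95$ and has length at most $C\sqrt V$.*

The effect $\beta_t(u)$ can have degree $t-1$ in $u$, so the degree $2m-2$ in (2) needs explanation. The generating function $\nu^\intercal(I-zP_u)^{-1}\delta$ is a ratio of polynomials of degree at most $m-1$ in $u$. The difference between two such functions has a numerator of degree at most $2m-2$. The next result shows that the denominator can be treated as constant, even for chains that are nearly reducible or periodic.

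**Proposition 1.** *For any map $u\mapsto P_u$ as in Assumption 3, any complex $z$ with $|z|<1$, and any $u,u'\in Q_0$,*

$$
|\det(I-zP_u)|\asymp|\det(I-zP_{u'})|.
$$

Rational dependence on the policy is known (Müller and Montúfar, 2022). Expansion or extrapolation in a treatment probability has been used under interference by Farias et al. (2022) and Cortez et al. (2022). For real $z\in[0,1)$, Proposition 1 is an entrywise perturbation bound of the kind studied by O'Cinneide (1993). We need complex $z$ in order to return from generating functions to finite trials.

**Remark 1.** The proof uses only that $\mathbb E\{W_{it}(u)\tilde Y_{it}\}$ has the form (1) and that $\tilde Y_{it}$ has a bounded fourth moment. Suppose a discrete moderator $R_t$ is generated together with $X_t$ in the hidden-state model of Section 2.2, and $(Z_t,R_t)$ determines the mean effect. Then the same is true of $1(R_t=r)\tilde Y_t$ and of $1(R_t=r)$. If $\Pr_q(R_t=r)\ge\epsilon$ for all $t$, the ratio of the two estimates, with denominator truncated below at $\epsilon$, estimates the $R_t$-moderated effect with time-averaged risk at most $CV$.

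## 5. A matching lower bound

We now show that no method can extract more from the external trials.

**Theorem 3.** *Suppose $T\ge2m-1$ and $p_1,\dots,p_n,q$ lie on a line. Then $\bar{\mathcal R}\ge cV$. Any interval for $\bar\beta(q)$ with coverage at least $0.95$ throughout Assumptions 1–4 has worst-case expected length at least $c\sqrt V$.*

The proof is a two-point argument in the manner of Donoho and Liu (1991). We replace the polynomial that attains $V$ by a product of $2m-2$ affine factors, and attach these factors to the edges of a path with a loop at its far end. Two chains that differ only in the loop can be told apart only through walks that use every edge. Their difference therefore carries every factor. Hiding a parameter at the end of a tridiagonal matrix is familiar from Gaussian quadrature; here each edge has its own dependence on treatment.

**Remark 2.** The two laws also satisfy the shared-effects assumption of Huch et al. (2024), with $S_t$ equal to the history of strata and treatments. Their noise is a participant-level random effect. With independent Gaussian errors instead, the same chains give the lower bound $cV/T$ (Appendix C). The polynomial loss is thus not caused by serial dependence alone.

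## 6. Discussion

Under shared finite-state effects, MRTs with different protocols can be combined at the parametric rate without measuring the state responsible for their disagreement. Formula (2) can be computed from the designs before any outcome is seen. It suggests that investigators who want a trial to be reusable should vary the randomization probability between participants.

The results have several limits. The constants are not explicit and may grow quickly with $m$. The criterion $S$ is nonconvex, and we offer neither an efficient algorithm nor numerical evidence. The values of $m$ and $\tau$ must be supplied, although $\tau=\infty$ is always valid. Assumption 3 complements the assumption of Huch et al. (2024) and is not weaker than it. In particular, differences between study populations must be handled separately, for example by working within baseline strata.

Because serial dependence is unrestricted, extending follow-up far beyond $\tau$ does not reduce the minimax risk. A full hidden Markov model for the outcomes could give a smaller risk. We have not determined the risk in that model, for adaptive randomization, or for stratified protocols that do not lie on a line. In the last case Theorem 2 still supplies an upper bound.

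## Appendix A. Auxiliary results

### A.1 Polynomials and recurrences

Let $\pi,\pi'$ be complex polynomials of bounded degree in real variables, and let $Q$ be a cube with uniform law $\mu_Q$. Rescaling $Q$ to the unit cube and using compactness gives

$$
\max_Q|\pi|^2\asymp\int|\pi|^2d\mu_Q,\qquad \max_Q|\pi\pi'|\asymp\max_Q|\pi|\,\max_Q|\pi'|. \tag{A.1}
$$

If $Q$ has center $p$ and half-width $h$, the same argument bounds the derivatives of order $k$ at $p$ by $Ch^{-k}\max_Q|\pi|$. For degree at most $d$, it follows that

$$
|\pi(u)|\le C(1+\|u-p\|_2/h)^d\max_Q|\pi|. \tag{A.2}
$$

By the Cauchy–Schwarz inequality,

$$
V=\max\Big\{|\pi(q)|^2:\ \deg\pi\le d,\ \sum_{i=0}^n\int|\pi|^2d\mu_i\le1\Big\}, \tag{A.3}
$$

and a real polynomial attains the maximum.

**Lemma 1.** *Let $(x_j)_{j\ge0}$ satisfy the linear recurrence with characteristic polynomial $(z-1)\prod_{k=1}^d(z-\lambda_k)$, where all $|\lambda_k|\le1$. Then $|x_j|\le C(1+j)^d\max_{k\le d}|x_k|$. If all $|\lambda_k|\le1/2$, the factor $(1+j)^d$ may be omitted.*

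*Proof.* We have $\sum_jx_jz^j=R(z)/\{(1-z)\prod_k(1-\lambda_kz)\}$, where $R$ has degree at most $d$ and coefficients bounded by $2^{d+1}\max_{k\le d}|x_k|$. The $j$th coefficient of the reciprocal of the denominator has modulus at most $\binom{j+d}{d}$. In the second case it has modulus at most $2^d$. ∎

### A.2 Proof of Proposition 1

We use two classical results.

- Every eigenvalue $\eta$ of a stochastic matrix of order $N\ge3$ satisfies $|\operatorname{Im}\eta|\le\cot(\pi/N)(1-\operatorname{Re}\eta)$ (Dmitriev and Dynkin, 1946; see also Kellogg and Stephens, 1978).
- For a stochastic matrix $M$ and $0\le x<1$, the matrix-forest theorem (Chebotarev and Agaev, 2002) gives
$$
\det(I-xM)=\sum_F(1-x)^{\#\text{roots of }F}\prod_{(j\to k)\in F}xM_{jk}, \tag{A.4}
$$
where $F$ ranges over spanning forests directed towards their roots.

*Step 1: eigenvalues.* Put $r=m!$. We claim that every eigenvalue $\lambda$ of an $m\times m$ stochastic matrix satisfies

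$$
|1-\lambda^r|\le C(1-|\lambda|)\le C(1-|\lambda^r|). \tag{A.5}
$$

Let $\zeta^r=1$. Then $\eta=\lambda/\zeta$ is an eigenvalue of the Kronecker product of that matrix with a cyclic permutation matrix of order $r$. With $s=\sin\{\pi/(mr)\}$, the first classical result gives $1-\operatorname{Re}\eta\ge s|1-\eta|$. If $|1-\eta|<s$, then

$$
1-|\eta|^2=2(1-\operatorname{Re}\eta)-|1-\eta|^2\ge s|1-\eta|\ge (s/r)|1-\lambda^r|.
$$

This proves (A.5) within distance $s$ of an $r$th root of unity.

The set of all eigenvalues of $m\times m$ stochastic matrices is compact. By the Perron–Frobenius theorem it meets the unit circle only at $r$th roots of unity. The remaining eigenvalues thus form a compact subset of the open disc, on which (A.5) is immediate.

*Step 2: reduction to a real argument.* For $|w|\le1$, (A.5) gives $|1-\lambda^r|\le C|1-w\lambda^r|$. Since $1-w\lambda^r=(1-w)+w(1-\lambda^r)$, we obtain

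$$
|1-w\lambda^r|\asymp|1-w|+|1-\lambda^r|.
$$

Apply this with $w=z^r$ and with $w=x:=1-|1-z^r|/2\in(0,1)$. Multiplying over the eigenvalues of $P_u$ yields $|\det(I-z^rP_u^r)|\asymp\det(I-xP_u^r)$.

*Step 3: comparison of protocols.* For $u,u'\in Q_0$, we can write $u=(\epsilon/2)u'+(1-\epsilon/2)u''$ with $u''\in[0,1]^K$. Hence $P_u\ge(\epsilon/2)P_{u'}$ entrywise. The entries of $P_u^r$ and $P_{u'}^r$ are therefore comparable. By (A.4) and Step 2, so are $|\det(I-z^rP_u^r)|$ and $|\det(I-z^rP_{u'}^r)|$.

*Step 4: extracting one factor.* Write $\det(I-z^rP_u^r)=D_1(u)D_2(u)$, where

$$
D_1(u)=\det(I-zP_u),\qquad D_2(u)=\prod_{\zeta^r=1,\ \zeta\ne1}\det(I-\zeta zP_u).
$$

These are polynomials of bounded degree with no zeros in $Q_0$. By Step 3 and (A.1), every $u\in Q_0$ satisfies

$$
|D_1(u)|\ge\frac{\min_{Q_0}|D_1D_2|}{\max_{Q_0}|D_2|}\ge c\,\frac{\max_{Q_0}|D_1D_2|}{\max_{Q_0}|D_2|}\ge c\max_{Q_0}|D_1|.\qquad∎
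$$

## Appendix B. Proof of Theorem 2

Let $\|\cdot\|$ be the norm of $L^2(\mu)$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $2d$. The main step is deterministic.

**Lemma 2.** *For $\theta,\theta'\in\Theta$, put $g_t(u)=\beta_t(u;\theta)-\beta_t(u;\theta')$. Then*

$$
\frac1T\sum_{t=1}^Tg_t(q)^2\le CV\Big(1+\frac1L\sum_{t=1}^L\|\Pi g_t\|^2\Big).
$$

*Proof. Step 1: generating functions.* Fix $|z|<1$ and put $G(u)=\sum_{t\ge1}z^{t-1}g_t(u)$. The adjugate of $I-zP_u$ has degree at most $m-1$ in $u$. So does its determinant, because its columns sum to the constant vector $(1-z)\mathbf 1$. Thus $G=N/D$, where $N$ and

$$
D(u)=\det(I-zP_u)\det(I-zP'_u)
$$

have degree at most $d$. Proposition 1 gives $|D|\asymp D^*:=\max_{Q_0}|D|$ on $Q_0$.

The function $\overline ND$ is a polynomial of degree at most $2d$ in the real vector $u$. Therefore

$$
\|N\|^2=\int G\,\overline ND\,d\mu=\int(\Pi G)\,\overline ND\,d\mu\le D^*\|\Pi G\|\,\|N\|,
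$$

so $\|G\|\le C\|\Pi G\|$. Applying (A.3) to $N$ also gives

$$
|G(q)|^2\le CV\Big(\|G\|^2+\int|G|^2d\mu_0\Big).
$$

For $0<\gamma<1$, put $E=\sum_{t\ge1}\gamma^{2t-2}\|g_t\|^2$, which is finite because $|g_t|\le2$. Integrating over $|z|=\gamma$ and using Parseval's identity gives

$$
E\le C\sum_{t\ge1}\gamma^{2t-2}\|\Pi g_t\|^2,\qquad
\sum_{t\ge1}\gamma^{2t-2}g_t(q)^2\le CV\Big(E+\frac1{1-\gamma^2}\Big). \tag{B.1}
$$

The constants do not depend on $\gamma$.

*Step 2: removing times beyond $L$.* Fix $u$ and $s\in[H]$, and put $x_j=g_{s+jH}(u)$. Both $P_u^H$ and $(P'_u)^H$ have the eigenvalue one. By the Cayley–Hamilton theorem, Lemma 1 applies, with $\lambda_1,\dots,\lambda_d$ their remaining eigenvalues.

Set $\gamma^H=\vartheta\le1/2$. Then

$$
\sum_{j>d}\vartheta^{2j}x_j^2\le C\vartheta^{2d+2}\max_{k\le d}x_k^2\le C\vartheta^2\sum_{k\le d}\vartheta^{2k}x_k^2 .
$$

Multiply by $\gamma^{2s-2}$, sum over $s$ and integrate over $\mu$. This gives $\sum_{t>L}\gamma^{2t-2}\|g_t\|^2\le C\vartheta^2E$. Since $\Pi$ is a contraction, the first part of (B.1) now implies

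$$
E\le C\sum_{t\le L}\|\Pi g_t\|^2+C\vartheta^2E.
$$

Fix $\vartheta$, depending only on $(m,K,\epsilon)$, so that the last term is at most $E/2$. For $t\le L$ we have $\gamma^{2t-2}\ge\vartheta^{2d+2}$. Also $(1-\gamma^2)^{-1}\le H/(1-\vartheta^2)$. The second part of (B.1) gives

$$
\sum_{t\le L}g_t(q)^2\le CV\Big(L+\sum_{t\le L}\|\Pi g_t\|^2\Big). \tag{B.2}
$$

*Step 3: extending to time $T$.* Take $u=q$. We claim that $|x_j|\le C\max_{k\le d}|x_k|$ whenever $s+jH\le T$.

If $H=\tau$, Assumption 4 says that $P_q^H$ and $(P'_q)^H$ contract zero-sum row vectors by a factor $1/2$ in the sum norm. Their remaining eigenvalues then have modulus at most $1/2$, and the second part of Lemma 1 applies. Otherwise $j<T/H<2(d+1)$, and the first part applies.

For each $s$ there are at most $2T/H$ such $j$. Hence $T^{-1}\sum_{t\le T}g_t(q)^2\le CL^{-1}\sum_{t\le L}g_t(q)^2$, and (B.2) completes the proof. ∎

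We turn to the sampling error. Let $\theta^*$ be a parameter for which (1) holds. Given the potential values, $W_{it}(u)$ is the likelihood ratio of $\bar A_{t-1}$ under $u$ relative to $p_i$. Thus $\mathbb E\{W_{it}(u)\tilde Y_{it}\}=\beta_t(u)$ and $\mathbb E\hat c_{kt}=\int\phi_k\beta_t\,d\mu$.

For $u\in Q_i$, each factor of $W_{it}(u)$ has the form $1+\zeta$, where $\zeta$ has conditional mean zero and $|\zeta|\le1/(2\sqrt\ell)$. Its conditional fourth moment is at most $1+3/\ell$. Since $L\le(d+1)\ell$, we get $\mathbb EW_{it}(u)^4\le e^{3(d+1)}$ for $t\le L$. Also $\mathbb E\tilde Y_{it}^4\le\epsilon^{-4}$.

Independence, Jensen's inequality and the Cauchy–Schwarz inequality now give

$$
\operatorname{Var}(\hat c_{kt})\le\sum_{i=1}^n\int\phi_k(u)^2\,\mathbb E\{W_{it}(u)^2\tilde Y_{it}^2\}\,d\mu_i(u)\le\epsilon^{-2}e^{3(d+1)/2}.
$$

Consequently $\mathbb ES(\theta^*)\le B$.

For any $\theta,\theta'$ we have $L^{-1}\sum_{t\le L}\|\Pi g_t\|^2\le2S(\theta)+2S(\theta')$. Applying Lemma 2 to $(\hat\theta,\theta^*)$, with $S(\hat\theta)\le S(\theta^*)$, proves the risk bound. Markov's inequality gives $\Pr\{S(\theta^*)\le20B\}\ge0.95$. Finally, Lemma 2 and Jensen's inequality show that any two parameters with $S\le20B$ have values of $\bar\beta(q)$ within $C\sqrt V$. ∎

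## Appendix C. Proof of Theorem 3

*Step 1: a product of affine factors.* Write the line as $\{q+s\chi:s\in\mathbb R\}$ with $\|\chi\|_2=1$. Let the real polynomial $\pi$ attain (A.3). Since $\pi(q)\ne0$, we can factor

$$
\pi(q+s\chi)=\pi(q)\prod_k(1-s/\zeta_k)
$$

over at most $d$ nonzero complex roots. If $|\operatorname{Im}\zeta_k|\ge|\operatorname{Re}\zeta_k|$, replace the $k$th factor by $1$. Otherwise replace it by $1-s/\operatorname{Re}\zeta_k$. For real $s$, each replacement increases the modulus by a factor of at most $\sqrt2$.

Substitute $s=\chi^\intercal(u-q)$ and add constant factors if necessary. This gives a product of real affine functions,

$$
\pi^*(u)=\omega\prod_{e=1}^d\xi_e(u),\qquad \pi^*(q)^2=V.
$$

For $i\ge1$, the cube $Q_i$ contains the segment of the line of half-length $h$ about $p_i$. It projects into the segment of half-length $\sqrt K h$ about $p_i$. For $Q_0$ the same holds about $q$, with half-lengths $\epsilon/2$ and $\sqrt K$. The one-variable form of (A.2) thus gives $\max_{Q_i}|\pi^*|\le C\max_{Q_i}|\pi|$. By (A.1),

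$$
\sum_{i=0}^n\max_{Q_i}|\pi^*|^2\le C. \tag{C.1}
$$

Let the $X_t$ be independent and uniform on $[K]$, unaffected by treatment. For $\xi(u)=\xi^0+\sum_x\xi^xu_x$, put $\tilde\xi(x,a)=\xi^0+K\xi^xa$. Then $\mathbb E_u\tilde\xi(X_t,A_t)=\xi(u)$. Scale the factors so that $\max_{x,a}|\tilde\xi_e(x,a)|=1$. It follows that $|\xi_e|\le1$ on $[0,1]^K$. By equivalence of norms, $\max_{Q_0}|\xi_e|\ge c$, so (A.1) and (C.1) give $|\omega|\le C$.

*Step 2: two chains.* Consider the directed graph on $\{0,\dots,m-1\}$ with the following edges:

- $j-1\to j$ for $1\le j\le m-1$;
- a loop at $m-1$;
- $j+1\to j$ for $1\le j\le m-2$.

There are $d$ edges, and we attach one factor $\xi_e$ to each. For $\sigma\in\{0,1\}$, put $\sigma_e=\sigma$ on the loop and $\sigma_e=1$ elsewhere.

Let $\kappa=2/(\ell+1)$. Choose $0<\alpha\le1/(2md)$, depending only on $m$, such that $\sum_{k>d}(2\alpha)^k\le\alpha^d/2$. With $\mathbf e_j$ the standard basis of $\mathbb R^m$, put $\mathbf f_0=\mathbf 1$ and $\mathbf f_j=\mathbf e_j-\mathbf 1/m$ for $1\le j<m$. Define

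$$
P^\sigma_{x,a}=(1-\kappa)I+\frac\kappa m\mathbf 1\mathbf 1^\intercal+\alpha\kappa\sum_{e:\,k\to j}\sigma_e\,\tilde\xi_e(x,a)\,\mathbf f_k(\mathbf e_j-\mathbf e_m)^\intercal,
$$

where the sum is over all edges.

The rows sum to one, and every entry is at least $\kappa/(2m)$. The same is true of $P^\sigma_u=\mathbb E_uP^\sigma_{X_t,A_t}$, which is affine in $u$. Each step therefore contracts total variation by the factor $1-\kappa/2=\ell/(\ell+1)$. Assumption 4 follows because $\tau\ge\ell$ and $(1+1/\ell)^{-\ell}\le1/2$.

Take $\nu=\mathbf 1/m$ and $\delta=c_0\omega\mathbf f_1$, where $c_0>0$ is a small constant with $c_0|\omega|\le1/2$. Put

$$
y_j^\sigma(t)=\nu^\intercal P^\sigma_{X_1,A_1}\cdots P^\sigma_{X_t,A_t}\mathbf f_j,\qquad b_t^\sigma=c_0\omega\,y_1^\sigma(t-1),\qquad F_t=b^1_t-b^0_t .
$$

Under any protocol $u$, the pairs $(X_t,A_t)$ are independent and identically distributed. Hence $\mathbb E_ub_t^\sigma=\nu^\intercal(P_u^\sigma)^{t-1}\delta$. Also $|b_t^\sigma|\le1/2$.

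*Step 3: expansion over walks.* We have $y_0^\sigma\equiv1$. For $j\ge1$, we have $y_j^\sigma(0)=0$ and

$$
y_j^\sigma(t)=(1-\kappa)y_j^\sigma(t-1)+\alpha\kappa\sum_{e:\,k\to j}\sigma_e\tilde\xi_e(X_t,A_t)\,y_k^\sigma(t-1),
$$

where the sum is now over edges into $j$. Put $\Phi_\emptyset\equiv1$. For a walk $w$ from $0$ followed by an edge $e$, define

$$
\Phi_{we}(t)=\kappa\sum_{s=1}^t(1-\kappa)^{t-s}\,\tilde\xi_e(X_s,A_s)\,\Phi_w(s-1). \tag{C.2}
$$

Iterating the recursion gives the finite expansion

$$
F_t=c_0\omega\sum_{w\in\mathcal W}\alpha^{|w|}\Phi_w(t-1), \tag{C.3}
$$

where $\mathcal W$ is the set of walks from $0$ to $1$ that use the loop. Every such walk uses all $d$ edges. Exactly one has length $d$, and at most $2^k$ have length $k$.

*Step 4: separation under $q$.* Let $B_k(t)=\Pr\{\operatorname{Bin}(t,\kappa)\ge k\}$. Conditioning on the last success gives, for $k\ge1$,

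$$
B_k(t)=\kappa\sum_{s=1}^t(1-\kappa)^{t-s}B_{k-1}(s-1).
$$

By (C.2) and induction, $\mathbb E_q\Phi_w(t)=B_{|w|}(t)\prod_{e\in w}\xi_e(q)$, with edges counted with multiplicity. Since $|\xi_e(q)|\le1$ and $B_k\le B_d$ for $k\ge d$, the choice of $\alpha$ gives

$$
\frac{\mathbb E_qF_t}{\pi^*(q)}\ge\frac{c_0\alpha^d}{2}B_d(t-1).
$$

Now $\kappa\ge1/T$. For integers $j$ with $\max(d,T/3)\le j\le T-1$,

$$
B_d(j)\ge\binom jdT^{-d}(1-1/T)^{T-1}\ge(3d)^{-d}/3.
$$

There are at least $T/(d+1)$ such integers, because $T\ge d+1\ge3$. The gap between the two time-averaged effects therefore satisfies

$$
\Gamma:=\Big|\frac1T\sum_{t=1}^T\mathbb E_qF_t\Big|\ge c\,c_0\sqrt V. \tag{C.4}
$$

*Step 5: closeness under $p_i$.* Work under protocol $p_i$, and write $\|\Phi_w\|_*=\sup_t\|\Phi_w(t)\|_4$. Equation (C.2) immediately gives $\|\Phi_{we}\|_*\le\|\Phi_w\|_*$.

For a sharper bound, split $\tilde\xi_e(X_s,A_s)$ into its mean $\xi_e(p_i)$ and a centered part, which is bounded by $(K+1)\|\nabla\xi_e\|_1$. The centered parts produce martingale differences $M_s$ in (C.2). The inequalities of Burkholder (1973) and Minkowski give $\|\sum_sM_s\|_4^2\le C\sum_s\|M_s\|_4^2$. Since $\kappa^2\sum_{j\ge0}(1-\kappa)^{2j}\le\kappa\le Ch^2$,

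$$
\|\Phi_{we}\|_*\le C\{|\xi_e(p_i)|+h\|\nabla\xi_e\|_1\}\,\|\Phi_w\|_*=C\max_{Q_i}|\xi_e|\;\|\Phi_w\|_* .
$$

In (C.3), use this bound at the first occurrence of each edge and the simpler bound at later occurrences. With (A.1), this gives

$$
\rho_i:=\max_{t\le T}\|F_t\|_4\le Cc_0|\omega|\prod_{e=1}^d\max_{Q_i}|\xi_e|\le Cc_0\max_{Q_i}|\pi^*|.
$$

By (C.1), we can fix $c_0$ so that $8\sum_{i=1}^n\rho_i^2\le1/2$. Positivity and (C.4) ensure that each $\rho_i>0$.

*Step 6: two laws for the data.* Let $\eta_i$ be independent standard normal variables, independent of strata and treatments. Under hypothesis $\sigma$, set

$$
Y_{i,t+1}(\bar a_t)=a_t\Big\{b_t^\sigma+\frac{\eta_iF_t}{4\rho_i}\Big\}=a_t\Big\{b_t^0+\frac{(\eta_i+4\sigma\rho_i)F_t}{4\rho_i}\Big\}.
$$

Here $b_t^\sigma$ and $F_t$ are evaluated at participant $i$'s strata and at $\bar a_{t-1}$. Assumption 3 holds by Step 2. Assumption 2 holds because $\|Y_{i,t+1}\|_4\le1/2+3^{1/4}/4<1$.

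Under both hypotheses, the data are the same function of the strata, the treatments and the variables $\eta_i+4\sigma\rho_i$. The Kullback–Leibler divergence between the two laws is thus at most $8\sum_i\rho_i^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Every test between them therefore errs with probability at least $1/4$ under one hypothesis. It follows that every estimator of $\bar\beta(q)$ has mean squared error at least $\Gamma^2/16$ under one of them. An interval with coverage $0.95$ contains both values of $\bar\beta(q)$ with probability at least $0.4$ under $\sigma=0$. Both claims now follow from (C.4). ∎

For Remark 2, divide $\omega$ by $\sqrt T$ and take $Y_{i,t+1}(\bar a_t)=a_tb_t^\sigma+\eta_{it}/4$, with independent standard normal $\eta_{it}$. With the rescaled $\rho_i$, the divergence is at most $8T\sum_i\rho_i^2\le1/2$, while $\Gamma^2\ge cV/T$.

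## Appendix D. Proofs of the corollaries

By Theorem 1, it suffices to evaluate (A.3). By (A.1), every $\pi$ of degree at most $d$ satisfies $\pi(q)^2\le C\int\pi^2d\mu_i$ for $i=0$ and for each internal participant.

*Corollary 1.* For an external participant, (A.1) and (A.2) give $\pi(q)^2\le C(1+\ell\Delta^2)^d\int\pi^2d\mu_i$. Summing over $i$ shows that $V\le C/(1+n^*)$.

For the converse, take $\pi\equiv1$ if $\Delta\le\ell^{-1/2}$. Otherwise take $\pi(u)=\{(u-p)^\intercal(q-p)/\Delta^2\}^d$. Then $\pi(q)=1$, and under the stated condition

$$
\sum_{i=0}^n\int\pi^2d\mu_i\le C\{\Delta^{-2d}+n_1+n_0(\ell\Delta^2)^{-d}\}\le C(1+n^*).\qquad∎
$$

*Corollary 2.* Let $p^{(1)},\dots,p^{(J)}$ be the external probabilities and put $k=\lfloor d/J\rfloor$. Separation implies $J\le1/\epsilon$.

Since $J(k+1)>d$, a polynomial of degree at most $d$ is determined by its derivatives of orders $0,\dots,k$ at these points. The separated configurations form a compact set, so

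$$
|\pi(q)|\le C\max_{j\le J,\ s\le k}|\pi^{(s)}(p^{(j)})|\le Ch^{-k}\max_{j\le J}\ \max_{|u-p^{(j)}|\le h}|\pi(u)|.
$$

With (A.1), this gives $V\le C/(1+n_1+n_0\ell^{-k})$.

For the converse, take $\pi(u)=\prod_j(u-p^{(j)})^k$. It satisfies $|\pi(q)|\ge\epsilon^d$. Its modulus is at most $1$ on $[0,1]$ and at most $h^k$ on each external interval. ∎
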